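\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{Def}{Definition}
\newtheorem{Theorem}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{Lemma}[Def]{Lemma}
\newtheorem{Example}[Def]{Example}
\renewcommand{\subsection}[1]{\par\vspace{2ex}\noindent{\bf #1.}}
\newenvironment{pf}[1]{\par\medskip\noindent{\em #1.}}{\hfill$\Box$\par\medskip}

\def\E{\mathbf E}
\def\Prob{\mathbf P}
\def\tP{\tilde{\mathbf P}}
\def\tQ{\tilde{\mathbf Q}}
\def\calC{\mathcal C}
\def\calF{\mathcal F}
\def\calX{\mathcal X}
\def\calY{\mathcal Y}
\def\Fgauss{\calF^{\mathrm{Gauss}}}
\def\eps{\varepsilon}

\title{\bf Exact Worst-Case Rates for Discrete MDL\\
in Regression and Classification with I.I.D.\ Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the two-part MDL (or MAP) estimator is guaranteed
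to learn when the inputs are i.i.d., the model class is countable and
contains the truth, and the prior odds against the truth are at most $W$.
If all models share one regular noise density, such as a Gaussian, Laplace
or Student density, then for fixed $W$ the worst-case expected squared
Hellinger loss after $n$ samples has exact order $n^{-3/4}(\ln n)^{1/4}$.
For Gaussian noise the leading constant is $W/(4\sqrt{2\pi})$. We give
upper and lower bounds that match up to constants for all $n$ and $W\geq1$.
We do the same for the cumulative loss, which reaches the order $W$ of
Poland and Hutter's bound only after about $W^2$ samples. If the Gaussian
variance is part of the model, the worst-case loss after $n$ samples has
order $\min\{1,W/\sqrt n\}$ instead. This is also the order for
classification with label probabilities bounded away from zero.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
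\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A finite bound on the total loss of a predictor is often read as a
statement about its speed. But such a bound does not say when the loss is
incurred. How large can the error be at a given sample size? And how many
samples does it take to accumulate the worst-case total?

We study these questions for the \emph{minimum description length (MDL)}
estimator, which selects from a countable class the model $\nu$ that
maximizes prior weight $w_\nu$ times likelihood. Poland and Hutter
\cite{PH05} proved that in regression and classification its total expected
squared Hellinger loss is at most $21w_\mu^{-1}$, provided that the true
model $\mu$ is in the class. The order $w_\mu^{-1}$ is attained even in
Bernoulli classes \cite{PH06}, and the corresponding bound for sequence
prediction has been extended to approximate optimization \cite{LMTY26}.
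For Gaussian noise of constant variance, Poland and Hutter observe that the
squared error after $n$ samples is $o(1/n)$ \emph{if the convergence is
monotone}. They leave open what happens otherwise.

Rates at a given sample size are classical for i.i.d.\ data if the
estimator is modified by multiplying the code lengths $\ln w_\nu^{-1}$ by a
factor larger than one \cite{BC91,Zhang06}. With the factor two, the
expected loss is at most $2n^{-1}\ln w_\mu^{-1}$ \cite{Li99}. For the
unmodified estimator, the risk bounds of Zhang \cite{Zhang06} and of Brinda
and Klusowski \cite{BK18} need information beyond $w_\mu$, such as light
tails of the prior or a bound on the size of the class. Zhang
\cite[Section 4.4]{Zhang06} showed that for general densities no rate
follows from $w_\mu$ alone. His example is not a regression with additive
noise. As far as we know, the worst-case rate for the Gaussian classes of
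\cite{PH05} has not been determined.

This paper determines it for i.i.d.\ inputs. If all models share a regular
noise density (Definition \ref{defReg}), then $w_\mu$ alone does give a
rate, with no condition on the regression functions. For fixed $w_\mu$ this
rate is $n^{-3/4}(\ln n)^{1/4}$, and it cannot be improved. We also find the
joint dependence on $n$ and $w_\mu$, both for the loss at time $n$ and for
the loss up to time $n$. The latter is $O(\sqrt{n\ln w_\mu^{-1}})$ for
$w_\mu\leq\frac12$, which improves on $21w_\mu^{-1}$ until $n$ is nearly
$w_\mu^{-2}$. If the Gaussian variance may differ between models, this
improvement disappears and the rate drops to $n^{-1/2}$.

Two effects produce the exponent $3/4$. First, a false model $\nu$ at squared
Hellinger distance $\delta$ beats the truth at time $n$ with probability at
most about $(w_\nu/w_\mu)/\sqrt{n\delta}$. Such models therefore cause a loss
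of at most about $w_\mu^{-1}\sqrt{\delta/n}$. Second, models with a common noise
density have a common entropy. As a result, a distant model wins essentially
only on data whose code under $\mu$ is unusually long. This cuts off the
relevant distances at $\delta\approx\sqrt{(\ln n)/n}$.

Several of the tools are borrowed. The first effect is familiar from channel
coding \cite[Lemma 47]{PPV10}, and our hard classes are random codes in the
sense of Shannon. Excluding distant models by a test goes back to Schwartz
\cite{Schwartz65}; compare also the weak convergence bound in
\cite[Theorem 3.2]{Zhang06}. For Gaussian noise our test is the chi-square
test of signal detection \cite{IS03}, and the geometry resembles that of
convex sets of maximal Gaussian surface area \cite{Ball93,Nazarov03}.

Section \ref{secReg} treats regression and contains most of the proofs.
Section \ref{secClass} transfers the method to classification, and Section
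\ref{secConc} discusses the results.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Regression}\label{secReg}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Setup}
A \emph{problem} consists of a distribution on an arbitrary measurable input
space $\calX$, a countable class $\calC$ of conditional densities $\nu(y|x)$
on $\mathbb R$, weights $w_\nu>0$ with sum one, and a true model
$\mu\in\calC$. The pairs $(x_t,y_t)$ are i.i.d., with $x_t$ drawn from the
input distribution and $y_t$ from $\mu(\cdot|x_t)$. We write $\Prob,\E$ for
this law, and $\Prob_\nu,\E_\nu$ if $\mu$ is replaced by $\nu$. The
\emph{prior odds} against the truth are $w_\mu^{-1}-1$.

For a density $p$, let $\calF^p$ be the family of all countable classes of
models $\nu(y|x)=p(y-f_\nu(x))$. Let $\Fgauss$ be the family of all countable
classes of models $\nu(\cdot|x)=N(f_\nu(x),\sigma_\nu^2)$ with
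$\sigma_\nu>0$. In both families the $f_\nu:\calX\to\mathbb R$ are arbitrary
measurable functions.

\begin{Def}\label{defReg}
A density $p$ on $\mathbb R$ is \emph{regular} if
\begin{itemize}
\item[(a)] it is positive, unimodal and locally Lipschitz, and
$\mathcal I=\int (p')^2/p<\infty$;
\item[(b)] $\int p^\alpha<\infty$ for some $0<\alpha<1$;
\item[(c)] $\int p(y-\theta_0)^2/p(y)\,dy<\infty$ for some $\theta_0\neq0$.
\end{itemize}
\end{Def}

The Gaussian, Laplace, logistic and Student densities are regular, including
the Cauchy density. Below, $c$ and $C$ are positive constants that may change
from line to line, and $\asymp$ is equality up to such constants. They depend
only on $p$ for the family $\calF^p$, and are absolute for $\Fgauss$.

\subsection{MDL Predictions}
After $n$ samples, the MDL estimator is
\[
\nu_n^*=\arg\max_{\nu\in\calC}\ w_\nu\prod_{t=1}^n\nu(y_t|x_t),
\]
with any measurable rule for ties. The \emph{static} MDL predictor of
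\cite{PH05} uses $\nu_n^*(\cdot|x_{n+1})$ for the next output. Put
\[
\delta_\nu=\E\int\Big(\sqrt{\mu(y|x_1)}-\sqrt{\nu(y|x_1)}\Big)^2dy\leq2,
\qquad r_n=\E\,\delta_{\nu_n^*},\qquad L_n=\sum_{t=1}^n r_t .
\]
Thus $r_n$ is the expected loss of the prediction made after $n$ samples, and
the bound of \cite{PH05} gives $L_n\leq21w_\mu^{-1}$. For a family $\calF$,
let $r_n(\calF,W)$ and $L_n(\calF,W)$ be the suprema of $r_n$ and $L_n$ over
all problems with $\calC\in\calF$ and prior odds at most $W$.

\subsection{Convergence Results}
The main theorem gives both suprema for a fixed noise density.

\begin{Theorem}\label{thMain}
Let $p$ be regular. For all $n\geq1$ and $W\geq1$,
\begin{align*}
(i)\quad r_n(\calF^p,W)&\asymp
\begin{cases}
\min\big\{1,\sqrt{n^{-1}\ln(eW^4/n)}\big\}&\text{if }n\leq W^4,\\[2pt]
W\,n^{-3/4}\big(\ln(en/W^4)\big)^{1/4}&\text{if }n\geq W^4,
\end{cases}\\
(ii)\quad L_n(\calF^p,W)&\asymp
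\begin{cases}
\min\big\{n,\sqrt{n\ln(eW^2/n)}\big\}&\text{if }n\leq W^2,\\[2pt]
W&\text{if }n\geq W^2.
\end{cases}
\end{align*}
\end{Theorem}

Here the worst problem may depend on $n$. The rate
$R_n=n^{-3/4}(\ln n)^{1/4}$ is also the exact boundary for a single problem.

\begin{Cor}\label{corFixed}
Let $p$ be regular. Every problem with $\calC\in\calF^p$ has $r_n=o(R_n)$.
Conversely, for every positive sequence $\eta_n\to0$ there is such a problem
with $w_\mu\geq\frac12$ and $r_n\geq\eta_nR_n$ for infinitely many $n$.
\end{Cor}

For Gaussian noise of constant variance $\sigma^2$, MDL is least squares with
the penalty $2\sigma^2\ln w_\nu^{-1}$. In this case we can identify the
constant.

\begin{Theorem}\label{thConst}
If $p$ is the density of $N(0,\sigma^2)$, then for every fixed $W>0$,
\[
\lim_{n\to\infty}\frac{r_n(\calF^p,W)}{n^{-3/4}(\ln n)^{1/4}}
=\frac{W}{4\sqrt{2\pi}} .
\]
\end{Theorem}

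The rates change once the variance has to be selected too.

\begin{Theorem}\label{thVar}
For all $n\geq1$ and $W\geq1$,
\[
r_n(\Fgauss,W)\asymp\min\{1,W/\sqrt n\},\qquad
L_n(\Fgauss,W)\asymp\min\{n,W\}.
\]
The lower bounds hold already for classes with $\sigma_\nu\in\{\frac45,1\}$.
\end{Theorem}

We first prove the upper bounds of Theorems \ref{thMain} and \ref{thVar},
then their lower bounds and the corollary, and finally Theorem \ref{thConst}.

\subsection{Upper Bounds}
In this part all densities are positive. For a model $\nu\neq\mu$ write
\[
\zeta_t=\ln\frac{\nu(y_t|x_t)}{\mu(y_t|x_t)},\qquad
U_t=\sum_{i=1}^t\zeta_i,\qquad
\ell_\nu=\ln\frac{w_\mu}{w_\nu},\qquad
A_t^\nu=\{U_t\geq\ell_\nu\}.
\]
Then $\nu_t^*=\nu$ implies $A_t^\nu$, and
$\sum_{\nu\neq\mu}e^{-\ell_\nu}\leq W$. Markov's inequality gives
$\Prob(A_t^\nu)\leq e^{-\ell_\nu}$. So for each $t$, almost surely only finitely many of
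the $A_t^\nu$ occur, and the maximum defining $\nu_t^*$ exists. Models with
$\delta_\nu=0$ cause no loss and are ignored.

We use Esseen's form of the Kolmogorov--Rogozin inequality
(\cite{Esseen68}, \cite[Chapter III]{Petrov75}). For i.i.d.\ real variables
$Z_i$ and an absolute constant $C$,
\begin{equation}\label{eqEsseen}
\sup_{a}\Pr(a\leq Z_1+\dots+Z_k\leq a+1)
\leq\frac{C}{\sqrt{k\,E\min\{1,(Z_1-Z_2)^2\}}}.
\end{equation}
Accordingly, put $V_\nu=\E_\nu\min\{1,(\zeta_1-\zeta_2)^2\}$. Part $(i)$ of the
next lemma is a conditional two-model version of the bound in \cite{PH05}.
Similar pairwise bounds are used in \cite{LMTY26}.

\begin{Lemma}\label{lemPair}
Let $G$ be an event determined by the first $m\geq0$ samples, and let $n>m$.
Then
\[
(i)\quad\delta_\nu\sum_{t\geq m}\Prob(A_t^\nu\cap G)
\leq2e^{-\ell_\nu}\Prob_\nu(G),\qquad
(ii)\quad\Prob(A_n^\nu\cap G)
\leq\frac{Ce^{-\ell_\nu}\Prob_\nu(G)}{\sqrt{(n-m)V_\nu}}.
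\]
\end{Lemma}

\begin{pf}{Proof}
$(i)$ Let $M_t=e^{U_t-\ell_\nu}$ and $\Phi_t=\min\{M_t,\sqrt{M_t}\}$. Given the
first $t$ samples, the expectation of $\Phi_{t+1}$ is at most
$\min\{M_t,(1-\delta_\nu/2)\sqrt{M_t}\}$. This is at most
$\Phi_t-\frac12\delta_\nu1_{A_t^\nu}$. Multiply by $1_G$, take expectations
and sum over $t\geq m$. The claim follows from
$\E[\Phi_m;G]\leq\E[M_m;G]=e^{-\ell_\nu}\Prob_\nu(G)$.

$(ii)$ By a change of measure,
\[
\Prob(A_n^\nu\cap G)=\E_\nu[e^{-U_n};A_n^\nu\cap G]
\leq e^{-\ell_\nu}\sum_{k\geq0}e^{-k}\,
\Prob_\nu\big(\{k\leq U_n-\ell_\nu\leq k+1\}\cap G\big).
\]
Condition on the first $m$ samples and apply (\ref{eqEsseen}) to $U_n-U_m$.
\end{pf}

\begin{Lemma}\label{lemSpread}
If $\calC\in\calF^p$ with $p$ regular, or if $\calC\in\Fgauss$, then
$V_\nu\geq c\,\delta_\nu$.
\end{Lemma}

\begin{pf}{Proof}
Fix an input $x$. Let $h^2$ be the squared Hellinger distance at $x$, and let
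$v=E\min\{1,(\zeta-\zeta')^2\}$, where $\zeta,\zeta'$ are the log-likelihood
ratios of two independent outputs from $\nu(\cdot|x)$. For every real $a$ we
have $v\leq4E\min\{1,(\zeta-a)^2\}$. Since
$V_\nu\geq\inf_a\E_\nu\min\{1,(\zeta_1-a)^2\}$, the average of $v$ over $x$ is
at most $4V_\nu$. So it suffices to show $v\geq ch^2$ at each input.

\emph{Fixed noise.} Put $\theta=f_\nu(x)-f_\mu(x)$. Then $\zeta=g_\theta(Z)$,
where $Z\sim p$ and $g_\theta(z)=\ln p(z)-\ln p(z+\theta)$. The
Cauchy--Schwarz inequality gives $h^2\leq\min\{2,\mathcal I\theta^2/4\}$. The
following three facts show $v(\theta)\geq c\min\{1,\theta^2\}$.

First, $v$ is continuous by dominated convergence, and positive for
$\theta\neq0$. Indeed, a constant $g_\theta$ would make the densities $p$ and
$p(\cdot+\theta)$ proportional, hence equal, and $p$ would be periodic.

Second, let $\psi=p'/p$ and let $Z'$ be an independent copy of $Z$. Fatou's
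lemma gives
$\liminf_{\theta\to0}v(\theta)/\theta^2\geq E(\psi(Z)-\psi(Z'))^2$. This is
positive because $\ln p$ is not affine.

Third, choose bounded intervals $I_1$ to the left of $I_2$ such that
$\ln p(z')\geq\ln p(z)+1$ for all $z\in I_1$ and $z'\in I_2$. For large
$\theta$, unimodality gives $p(z+\theta)\geq p(z'+\theta)$, and so
$g_\theta(z')-g_\theta(z)\geq1$. Hence
$\liminf_{\theta\to\infty}v(\theta)>0$. The case $\theta\to-\infty$ is
symmetric.

\emph{Gaussian noise.} After an affine change of $y$, the two laws are
$\mu(\cdot|x)=N(0,1)$ and $\nu(\cdot|x)=N(\theta,\tau^2)$. Up to an additive
constant, $\zeta=\alpha Z^2+\beta Z$ with $Z\sim N(0,1)$,
$\alpha=(\tau^2-1)/2$ and $\beta=\tau\theta$. On the circle
$\alpha^2+\beta^2=1$, $v$ is continuous and positive. Since
$\min\{1,ab\}\geq\min\{1,a\}\min\{1,b\}$ for $a,b\geq0$, we get
$v\geq c\min\{1,\alpha^2+\beta^2\}$. If $\alpha^2+\beta^2\leq\frac1{16}$, then
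$h^2$ is at most the Kullback--Leibler divergence
$\frac12(\tau^2-1-\ln\tau^2+\theta^2)\leq2\alpha^2+\beta^2$. Otherwise use
$h^2\leq2$.
\end{pf}

For $m\leq n/2$, the two lemmas combine to give
\begin{equation}\label{eqKey}
\delta_\nu\Prob(A_n^\nu\cap G)
\leq Ce^{-\ell_\nu}\sqrt{\delta_\nu/n}\ \Prob_\nu(G).
\end{equation}
Take $m=0$, let $G$ be the sure event, and sum (\ref{eqKey}) and Lemma
\ref{lemPair}$(i)$ over $\nu$. Together with $\delta_\nu\leq2$, this yields
\begin{equation}\label{eqCrude}
r_n\leq C\min\{1,W/\sqrt n\},\qquad L_n\leq C\min\{n,W\}
\end{equation}
for both families. These are the upper bounds of Theorem \ref{thVar}. For
fixed noise there is a better choice of $G$.

\begin{Lemma}\label{lemTest}
Let $\calC\in\calF^p$ with $p$ regular, $m\geq1$ and $0<\Delta\leq2$. There is
an event $G$ determined by the first $m$ samples such that
$\Prob(G^c)\leq Ce^{-cm\Delta^2}$, and $\Prob_\nu(G)\leq Ce^{-cm\Delta^2}$ for
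all $\nu$ with $\delta_\nu\geq\Delta$.
\end{Lemma}

\begin{pf}{Proof}
The density $p$ is bounded and satisfies (b). So for $Z\sim p$, the variable
$\ln p(Z)$ has a finite moment generating function near zero. Let
$H=-\int p\ln p$ and
\[
T=\sum_{t=1}^m\big(-\ln\mu(y_t|x_t)-H\big),\qquad G=\{T<m\Delta/4\}.
\]
Bernstein's inequality gives $\Prob(|T|\geq m\Delta/4)\leq2e^{-cm\Delta^2}$.
Now $T-U_m=\sum_t(-\ln\nu(y_t|x_t)-H)$ has the same law under $\Prob_\nu$ as
$T$ has under $\Prob$. Therefore
\[
\Prob_\nu(G)\leq2e^{-cm\Delta^2}+\Prob_\nu(U_m\leq m\Delta/2).
\]
The last term is at most
$e^{m\Delta/4}\E_\nu e^{-U_m/2}=e^{m\Delta/4}(1-\delta_\nu/2)^m
\leq e^{-m\Delta/4}\leq e^{-m\Delta^2/8}$.
\end{pf}

\begin{pf}{Proof of the upper bounds in Theorem \ref{thMain}}
$(i)$ The case $n=1$ is trivial, so let $n\geq2$. Put $m=\lfloor n/2\rfloor$
and $u=Wn^{-1/4}$. For a parameter $s\geq1$ and $j\geq0$, let
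\[
\Delta_j=2^js/\sqrt n,\qquad
\calC_j=\{\nu:\Delta_j<\delta_\nu\leq2\Delta_j\}.
\]
By (\ref{eqKey}), the models with $\delta_\nu\leq\Delta_0$ contribute at most
$\min\{\Delta_0,CW\sqrt{\Delta_0/n}\}$ to $r_n$. For nonempty $\calC_j$, let
$G_j$ be the event of Lemma \ref{lemTest} for $\Delta_j$. The contribution of
$\calC_j$ is at most
\[
2\Delta_j\Prob(G_j^c)+\sum_{\nu\in\calC_j}\delta_\nu\Prob(A_n^\nu\cap G_j)
\leq C\Big(\Delta_j+W\sqrt{\Delta_j/n}\Big)e^{-c4^js^2}.
\]
Summing over $j$ gives
\[
\sqrt n\,r_n\leq C\min\{s,u\sqrt s\}+C(1+u)se^{-cs^2}.
\]
Choose $s^2$ as a large constant times $1+|\ln u|$, so that
$se^{-cs^2}\leq C\min\{u,1/u\}$. The second term is then at most
$C\min\{1,u\}$, and we obtain
\begin{equation}\label{eqUpper}
\sqrt n\,r_n\leq C\min\big\{(1+|\ln u|)^{1/2},\ u(1+|\ln u|)^{1/4}\big\}.
\end{equation}
Together with $r_n\leq2$, this is the claim.

$(ii)$ By (\ref{eqCrude}) we may assume $n\leq W^2$. Consider a block of times
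$m\leq t<2m$, where $m\leq n$ is a power of two. Define $\calC_j$ and $G_j$ as
before, now with this $m$ and with $\Delta_j=2^js/\sqrt m$. Lemma \ref{lemPair}$(i)$ gives
\[
\sum_{t=m}^{2m-1}r_t
\leq m\Delta_0+\sum_j\Big(2m\Delta_j\Prob(G_j^c)
+2W\sup_{\nu\in\calC_j}\Prob_\nu(G_j)\Big)
\leq Cs\sqrt m+CWe^{-cs^2}.
\]
With $s^2$ a large constant times $\ln(eW^2/m)$, this is at most
\[
C\sqrt{m\ln(eW^2/m)}\leq C\sqrt{\ln(eW^2/n)}\,\sqrt{m\big(1+\ln(n/m)\big)}.
\]
The sum of the last factor over the powers of two $m\leq n$ is at most
$C\sqrt n$.
\end{pf}

\subsection{Lower Bounds}
All our examples are built from a \emph{template}. It consists of a density
$p$, a probability space $(\Theta,\pi)$, and densities $\kappa_\theta$ whose
mixture $q=\int\kappa_\theta\,\pi(d\theta)$ is positive exactly where $p$ is.
To obtain a class with $M$ false models, let the input
$x=(x^1,\dots,x^M)$ have independent coordinates with law $\pi$, and set
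\[
\mu(y|x)=p(y),\qquad\nu_j(y|x)=\kappa_{x^j}(y)\quad(1\leq j\leq M).
\]
All false models have the same distance $\delta$ from $\mu$. Under $\Prob$ the
outputs are independent of the inputs, so the likelihoods of the false models
are independent given the outputs. Let $B_t$ be the event that some false
model has strictly larger weighted likelihood than $\mu$ at time $t$. Then
$r_t\geq\delta\,\Prob(B_t)$, however ties are broken.

We need two auxiliary laws for an i.i.d.\ sequence $(\theta_i,y_i)$. Under
$\tP$ the $y_i$ have density $p$, and under $\tQ$ they have density $q$. Under
both, $\theta_i$ given $y_i$ has the posterior law
$\kappa_\theta(y_i)\pi(d\theta)/q(y_i)$. Write
\[
U_t=\sum_{i=1}^t\ln\frac{\kappa_{\theta_i}(y_i)}{p(y_i)},\qquad
J_t=\prod_{i=1}^t\frac{q(y_i)}{p(y_i)}.
\]
The next lemma spreads the prior evenly over an interval of code lengths.

\begin{Lemma}\label{lemCode}
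Let $W>0$, and let $I=(b,b+N]$ with an integer $1\leq N\leq We^b$. Put
$a=W/N$. For every template there is a finite class as above, with prior odds
at most $W$, such that for all $t\geq1$,
\[
11\,\Prob(B_t)\geq\E_{\tP}\big[\min\{1,aJ_t\};U_t\in I\big]
=\E_{\tQ}\big[\min\{J_t^{-1},a\};U_t\in I\big].
\]
\end{Lemma}

\begin{pf}{Proof}
For each $k\in\{b,b+1,\dots,b+N-1\}$, take $\lfloor ae^k\rfloor\geq ae^k/2$
false models of weight $w_\mu e^{-k}$, and choose $w_\mu$ to normalize. The
prior odds are at most $Na=W$.

Fix $y_1,\dots,y_t$. Let $\Pr_\pi$ and $E_\pi$ refer to independent
$\theta_i\sim\pi$, and let $g$ be the posterior probability of $U_t\in I$. The
conditional expectation $\lambda$ of the number of models that beat $\mu$
satisfies
\[
\lambda\geq\sum_k\frac{ae^k}2\,{\Pr}_\pi(k<U_t\leq k+1)
\geq\frac a{2e}E_\pi[e^{U_t};U_t\in I]=\frac{aJ_tg}{2e}.
\]
By conditional independence, $B_t$ has conditional probability at least
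\[
1-e^{-\lambda}\geq\tfrac12\min\{1,\lambda\}\geq\frac g{4e}\min\{1,aJ_t\}.
\]
Average over the outputs and use $4e<11$. The equality in the lemma holds
because $J_t$ is the density of $\tQ$ with respect to $\tP$ on the first $t$
pairs.
\end{pf}

\begin{pf}{Proof of the lower bounds in Theorem \ref{thMain}}
The class $\{p,p(\cdot-\theta_0)\}$ with equal weights has $r_t>0$ for every
$t\geq1$. This settles any bounded range of $n$, since on such a range the
claimed orders are bounded uniformly in $W$. So let $n\geq n_0(p)$.

Take $\kappa_\theta=p(\cdot-\theta)$, where $\theta=\theta_0$ with probability
$\eps\leq\frac12$ and $\theta=0$ otherwise. The false models are then the
linear models $y=x^j+\text{noise}$, and $\delta$ is a constant multiple of
$\eps$. Let $\Lambda=p(\cdot-\theta_0)/p$. By (c), the numbers
\[
\chi=\int(\Lambda-1)^2p,\qquad K=\int(\Lambda\ln\Lambda)\,p,\qquad
\int(\Lambda\ln^2\Lambda)\,p
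\]
are finite and positive.

Under $\tQ$, a summand of $U_t$ has mean $K\eps$ and second moment at most
$C\eps$. Under $\tP$, the two integrals acquire the factor
$p/q=1/(1+\eps(\Lambda-1))$, which is at most $2$ and tends to $1$ as
$\eps\to0$. Hence there is $0<\eps_0\leq\frac12$ such that for
$\eps\leq\eps_0$, under both laws,
\begin{equation}\label{eqMoments}
Kt\eps/2\leq E\,U_t\leq2Kt\eps,\qquad\mathrm{Var}\,U_t\leq Ct\eps.
\end{equation}

Next, $\int q^2/p=1+\chi\eps^2$. Also $\int p^2/q\leq1+2\chi\eps^2$, by the
identity $\frac1{1+z}=1-z+\frac{z^2}{1+z}$ with $z=\eps(\Lambda-1)\geq-\frac12$.
So for $t\leq n$, both $\E_{\tQ}J_t$ and $\E_{\tP}J_t^{-1}$ are at most
$\Gamma=\exp(2\chi n\eps^2)$. Markov's inequality and Lemma \ref{lemCode}
give
\begin{align}
\tQ(U_t\in I)\geq\tfrac34\quad&\Longrightarrow\quad
\Prob(B_t)\geq\tfrac1{22}\min\{a,1/(4\Gamma)\},\label{eqQ}\\
\tP(U_t\in I)\geq\tfrac34\quad&\Longrightarrow\quad
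\Prob(B_t)\geq\tfrac1{22}\min\{1,a/(4\Gamma)\}.\label{eqP}
\end{align}
For a parameter $\omega\geq1$, choose
\[
s=\min\Big\{\sqrt{(1+\ln\omega)/(4\chi)},\ \eps_0\sqrt n\Big\},\qquad
\eps=s/\sqrt n .
\]
Then $\Gamma\leq\sqrt{e\omega}$, $c\leq s\leq C\sqrt\omega$, and
$n\eps\geq c\sqrt n$. Each interval below has $b\geq cn\eps$ and
$N\leq Cn\eps$ for large $n$, so the condition $N\leq We^b$ holds. As before,
let $u=Wn^{-1/4}$.

\emph{Part $(i)$ for $n\geq W^4$.} Take $\omega=1/u\leq n^{1/4}$, so that
$s^2\asymp1+|\ln u|$. Center $I$ at $\E_{\tQ}U_n$. By (\ref{eqMoments}) and
Chebyshev's inequality, a length $N\asymp\sqrt{n\eps}$ suffices for
(\ref{eqQ}) at $t=n$. Then $a\asymp u/\sqrt s$ and
$1/\Gamma\geq\sqrt{u/e}\geq ca$. Thus
\begin{equation}\label{eqSpike}
r_n\geq\delta\,\Prob(B_n)\geq c\eps a\geq c\,u(1+|\ln u|)^{1/4}/\sqrt n .
\end{equation}

\emph{Part $(i)$ for $n\leq W^4$.} Take $\omega=u$ and center $I$ at
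$\E_{\tP}U_n$, again with $N\asymp\sqrt{n\eps}$. Now
$a/\Gamma\geq c\sqrt{u/s}\geq c$. So (\ref{eqP}) gives $r_n\geq c\eps$, which
is the claim.

\emph{Part $(ii)$.} For $n\leq W^2$, take $\omega=W/\sqrt n$, $b=Kn\eps/8$ and
$N=\lceil4Kn\eps\rceil$. By (\ref{eqMoments}) and Chebyshev's inequality,
(\ref{eqP}) applies to every $t\in[n/2,n]$. Here $a\asymp\omega/s$, so
$a/\Gamma\geq c\sqrt\omega/s\geq c$. Hence $L_n\geq cn\eps$, as claimed. For
$n\geq W^2$, use $L_n\geq L_{\lfloor W^2\rfloor}$.
\end{pf}

\begin{pf}{Proof of the lower bounds in Theorem \ref{thVar}}
Take $p=\pi=N(0,1)$ and $\kappa_\theta=N(\frac35\theta,\frac{16}{25})$. Then
$\delta$ is a positive constant and $q=p$, so $J_t=1$ and $\tP=\tQ$. The
summands of $U_t$ have positive mean and finite variance. Let $n$ be large. An
interval of length $N\asymp\sqrt n$ contains $U_n$ with probability at least
$\frac34$, and Lemma \ref{lemCode} gives $r_n\geq c\min\{1,W/\sqrt n\}$. An
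interval of length $N\asymp n$ does the same for each $U_t$ with
$t\in[n/2,n]$, and gives $L_n\geq cn\min\{1,W/n\}$. In both cases we can take $b\geq cn$,
so the lemma applies. Bounded $n$ is handled as before.
\end{pf}

\begin{pf}{Proof of Corollary \ref{corFixed}}
The proof of (\ref{eqUpper}) does not use $W\geq1$, and it bounds the
contribution to $r_n$ of any set of false models with
$\sum e^{-\ell_\nu}\leq W$. Given $W'>0$, remove finitely many false models so
that this sum is at most $W'$ for the rest. The rest contribute at most
$CW'R_n$ for large $n$. Each removed model contributes at most
$\delta_\nu e^{-\ell_\nu/2}(1-\delta_\nu/2)^n=o(R_n)$, by Markov's inequality
for $e^{U_n/2}$. Letting $W'\to0$ proves the first assertion.

For the converse, let block $i$ be the set of false models constructed for
(\ref{eqSpike}), with $W=2^{-i}$ and a sample size $n_i$. For large $n_i$ that
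construction remains valid. It gives
$\delta^{(i)}\Prob(B^{(i)})\geq c2^{-i}R_{n_i}$, where $\delta^{(i)}$ is the
distance of the block's models from $\mu$, and $B^{(i)}$ is the event that one of them
beats $\mu$ at time $n_i$. Unite the blocks on the product of their input
spaces, keeping all ratios $w_\nu/w_\mu$. Then $w_\mu\geq\frac12$.

A model $\nu$ in block $j$ has $\ell_\nu\geq b_j$, where $b_j\to\infty$ as
$n_j\to\infty$, and it has $\E_\nu|\zeta_1|\leq C$. Hence
\[
\Prob(A^\nu_{n_i})\leq e^{-\ell_\nu}\Prob_\nu(U_{n_i}\geq b_j)
\leq Ce^{-\ell_\nu}n_i/b_j .
\]
So we can choose $n_1<n_2<\dots$ inductively such that $\delta^{(i)}$
decreases, $c2^{-i}\geq2\eta_{n_i}$, and for $j>i$ the probability that
$\nu^*_{n_i}$ lies in block $j$ is at most $2^{-j}\Prob(B^{(i)})$. Then with
probability at least $\frac12\Prob(B^{(i)})$, the estimator $\nu^*_{n_i}$ lies
in one of the first $i$ blocks. Therefore
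$r_{n_i}\geq\frac12\delta^{(i)}\Prob(B^{(i)})\geq\eta_{n_i}R_{n_i}$.
\end{pf}

A bounded common noise density is not enough for the exponent $3/4$.

\begin{Example}\label{exExp}\upshape
Let $p(y)=e^{-y}$ for $y\geq0$, let $n$ be large, and put $\eps=n^{-1/3}$.
Take $\kappa_\theta=p(\cdot-\theta)$, with $\theta=\eps$ with probability
$\eps$ and $\theta=0$ otherwise. Then
$\delta=2\eps(1-e^{-\eps/2})\asymp n^{-2/3}$. Under $\tQ$, the sum $U_n$ is
$\eps$ times a binomial variable, and it has mean $n^{1/3}$ and variance at
most one. Also $\E_{\tQ}J_n=(1+\eps^2(e^\eps-1))^n\leq e^2$. Lemma
\ref{lemCode} with $W=1$ and $I=(n^{1/3}-2,n^{1/3}+2]$ gives
$r_n(\calF^p,1)\geq cn^{-2/3}$.
\end{Example}

\subsection{The Gaussian Constant}
For Theorem \ref{thConst} we may assume $\sigma=1$ and $f_\mu=0$. Fix
$\rho\in(\frac12,1)$, which tends to one at the end. In this part constants
may depend on $\rho$, and $\phi$ is the standard normal density. We use the
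following consequences of \cite[Lemma 1]{LM00}, valid for $\tau>0$:
\begin{equation}\label{eqChi}
\Pr(\chi^2_k\leq k-\tau)\leq e^{-\tau^2/(4k)},\qquad
\Pr(\chi^2_k\geq k+\tau)\leq e^{-\tau^2/(4k+4\tau)}.
\end{equation}

\begin{pf}{Proof of the upper bound in Theorem \ref{thConst}}
Let $T=\sum_{t\leq n}y_t^2-n$. For a false model put
\[
S=\sum_{t\leq n}f_\nu(x_t)^2,\qquad
D_\nu=4n\delta_\nu=8n\,\E\big(1-e^{-f_\nu(x_1)^2/8}\big)\leq8n .
\]
Since $S\geq8\sum_t(1-e^{-f_\nu(x_t)^2/8})$, the Chernoff bound for
$[0,1]$-valued variables gives $\Prob(S<\rho D_\nu)\leq e^{-cD_\nu}$. Given any
inputs, $A_n^\nu$ has probability at most $e^{-\ell_\nu}$. So the events
$\{\nu^*_n=\nu,\ S<\rho D_\nu\}$ together contribute at most $CW/n$ to $r_n$.

Now condition on inputs with $S\geq\rho D_\nu$. The variable
$z=S^{-1/2}\sum_ty_tf_\nu(x_t)$ is standard normal, $U_n=\sqrt S\,z-S/2$, and
$T+n-z^2$ is a $\chi^2_{n-1}$ variable independent of $z$. Write
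$A_n^\nu=\{z\geq z_0\}$. Then
$\phi(z)=e^{-\ell_\nu}e^{-\sqrt S(z-z_0)}\phi(z-\sqrt S)$. Integrating over
$z\geq z_0$ gives, for $0<\tau\leq\infty$,
\begin{equation}\label{eqSharp}
\Prob(A_n^\nu,\ T\leq\tau\mid x_{1:n})
\leq\frac{e^{-\ell_\nu}}{\sqrt S}\,
\sup_z\ \phi(z-\sqrt S)\Pr(\chi^2_{n-1}\leq n+\tau-z^2).
\end{equation}
Put $D_*=\rho^{-4}\sqrt{n\ln n}$. We split the remaining loss into three
parts.

For models with $D_\nu\leq D_*$, take $\tau=\infty$. They contribute at most
$\frac W{4n}\sqrt{D_*/(2\pi\rho)}$.

For models with $D_\nu>D_*$, consider first the event $T\leq\tau=\rho^3D_\nu$.
If $z\leq\sqrt{\rho S}$, then $\phi(z-\sqrt S)\leq e^{-cD_\nu}$. Otherwise
$z^2-\tau\geq(\rho^2-\rho^3)D_\nu$, and (\ref{eqChi}) applies. As
$D_\nu\leq8n$, the supremum in (\ref{eqSharp}) is at most $e^{-cD_\nu^2/n}$
for large $n$. Since $D_*^2/n\to\infty$, this part is at most
\[
\frac{CW}n\sup_{D>D_*}\sqrt D\,e^{-cD^2/n}=o\big(\sqrt{D_*}/n\big).
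\]

In the last part the selected model satisfies
$D_*<D_{\nu_n^*}<\rho^{-3}T$. By (\ref{eqChi}), this part is at most
\[
\frac1{4n\rho^3}\,\E\big[T;\ T>\rho^{-1}\sqrt{n\ln n}\big]
\leq n^{-1/2-1/(4\rho^2)+o(1)}=o(n^{-3/4}).
\]
All estimates are uniform in the problem. Hence
$\limsup_n r_n(\calF^p,W)/R_n\leq\rho^{-5/2}W/(4\sqrt{2\pi})$.
\end{pf}

\begin{pf}{Proof of the lower bound in Theorem \ref{thConst}}
Let $D=\rho\sqrt{n\ln n}$ and $d=\sqrt{D/n}$. Use the template
$\kappa_\theta=N(\theta,1)$ with $\theta$ uniform on $\{-d,d\}$. Then
$\delta=2(1-e^{-d^2/8})\sim D/(4n)$. Take $M=\lceil We^{D/2}\rceil$ false
models, each of weight $w_\mu W/M$. They all have $\ell_\nu=\ell=D/2+o(1)$.
Below, $o_P$ and $O_P$ refer to $\tQ$, under which $y_t$ is $\theta_t$ plus
standard normal noise.

Given $y=y_{1:n}$, the posterior law makes $U_n=\sum_t\theta_ty_t-D/2$ a sum
of independent terms, with mean and variance
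\[
m(y)=\sum_tdy_t\tanh(dy_t)-D/2,\qquad
v(y)=\sum_td^2y_t^2\big(1-\tanh^2(dy_t)\big).
\]
We have $\E_{\tQ}m(y)=\E_{\tQ}U_n=D/2$ and
$\mathrm{Var}_{\tQ}\,m(y)\leq Cnd^4=o(D)$. Also
$|v(y)-d^2\sum_ty_t^2|\leq d^4\sum_ty_t^4$. Hence
\[
m(y)-\ell=o_P(\sqrt D),\qquad v(y)=(1+o_P(1))D.
\]
The third absolute central moments sum to at most
$8d^3\sum_t|y_t|^3=O_P(dD)$. By the Berry--Esseen theorem
\cite[Chapter V]{Petrov75}, the posterior distribution function of $U_n$ is
uniformly within $O_P(d/\sqrt D)=o_P(D^{-1/2})$ of that of $N(m(y),v(y))$.

The function $z\mapsto e^{-z}1_{z>0}$ has integral one and total variation
two. Therefore the probability $\beta(y)$, under $\Prob$ and given $y$, that a
particular false model beats $\mu$ satisfies
\[
M\beta(y)=Me^{-\ell}J_n\,
\E_{\tQ}\big[e^{-(U_n-\ell)}1_{U_n>\ell}\,\big|\,y\big]
=(1+o_P(1))\frac{WJ_n}{\sqrt{2\pi D}} .
\]

We have $\ln(q(y_t)/p(y_t))=\ln\cosh(dy_t)-d^2/2$ and
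$|\ln\cosh z-z^2/2+z^4/12|\leq Cz^6$. So under $\tQ$ this variable has mean
$d^4/4+O(d^6)$ and variance $O(d^4)$. As $nd^4=\rho^2\ln n$, it follows that
$J_n=n^{\rho^2/4+o_P(1)}=o_P(\sqrt D)$, and thus $M\beta(y)=o_P(1)$.
Conditional independence and Fatou's lemma now give
\[
\Prob(B_n)\geq\E_{\tQ}\big[J_n^{-1}\big(1-e^{-M\beta(y)}\big)\big]
\geq(1-o(1))\frac W{\sqrt{2\pi D}} .
\]
Multiplying by $\delta$ yields
$\liminf_n r_n(\calF^p,W)/R_n\geq\sqrt\rho\,W/(4\sqrt{2\pi})$. Let $\rho\to1$
in both bounds.
\end{pf}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Classification}\label{secClass}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Now let the outputs lie in a finite set $\calY$ with $|\calY|\geq2$, and
replace integrals over $y$ by sums. The inputs are still i.i.d. False label
distributions can average to the true one, as the narrower Gaussians did in
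Theorem \ref{thVar}. This leads to the same rates.

\begin{Theorem}\label{thClass}
Let $0<\gamma<1/|\calY|$, and let $\calF_\gamma$ be the family of countable
classes with $\nu(y|x)\geq\gamma$ for all $\nu$, $x$ and $y$. For all $n\geq1$
and $W\geq1$,
\[
r_n(\calF_\gamma,W)\asymp\min\{1,W/\sqrt n\},\qquad
L_n(\calF_\gamma,W)\asymp\min\{n,W\},
\]
with constants that depend only on $\gamma$ and $|\calY|$.
\end{Theorem}

\begin{pf}{Proof}
For the upper bounds (\ref{eqCrude}), we only need the inequality $v\geq ch^2$
from the proof of Lemma \ref{lemSpread}. At a fixed input, let $\beta$ be the
difference between the largest and the smallest value of
$\zeta=\ln(\nu(y|x)/\mu(y|x))$. Then $v\geq\gamma^2\min\{1,\beta^2\}$. Zero
lies between these two values, so $|\zeta|\leq\beta$. Hence
\[
h^2=\sum_y\mu(y|x)(e^{\zeta/2}-1)^2\leq2\min\{1,\beta^2\}.
\]

For the lower bounds, let $p$ be uniform on $\calY$ and $\theta$ uniform on
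$\{-1,1\}$. Obtain $\kappa_\theta$ from $p$ by adding
$\theta(1/|\calY|-\gamma)$ to the probability of the first label and
subtracting it from that of the second. Then $q=p$, $\delta$ is a positive
constant, and the summands of $U_t$ are bounded and have positive mean under $\tQ$. The
proof of Theorem \ref{thVar} applies, with the class $\{p,\kappa_1\}$ for
bounded $n$.
\end{pf}

The lower bound on the probabilities cannot be omitted. Let $p$ and $\pi$ be
uniform on $\calY$, and let $\kappa_\theta$ be the point mass at $\theta$. Then
$U_n=n\ln|\calY|$ under $\tQ$. Lemma \ref{lemCode} with $N=W=1$ gives, for
every $n$, a problem with $r_n\geq c$. This is Zhang's negative result
\cite{Zhang06} in the form of a classification problem.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion and Conclusions}\label{secConc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

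The total loss bound of \cite{PH05} is the same for constant variance,
variable variance and classification. At a given sample size these settings
differ widely. To guarantee a small constant expected loss for large $W$, MDL
needs of order $\ln W$ samples with a fixed regular noise density, and of
order $W^2$ samples if it also selects a Gaussian variance. Admitting a single
additional noise level can thus make the required sample size exponentially
larger.

Corollary \ref{corFixed} shows that the monotonicity condition in \cite{PH05}
is needed for an $o(1/n)$ expected loss. This holds even with i.i.d.\ inputs,
constant Gaussian variance, and half of the prior on the truth. In that
example the regression functions take only the values $0$ and $\theta_0$, so
their mean squared error is a constant multiple of the Hellinger loss.
Doubling the code lengths gives $r_n\leq2n^{-1}\ln(1+W)$ in every setting
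considered here \cite{Li99}. For fixed $W$ and regular noise, using the code lengths as they
are therefore costs a factor of exact order $(n\ln n)^{1/4}$ in the worst
case.

Our hard classes are linear, but they have very many regressors, and the lower
bounds say nothing about classes of low dimension. We have also treated only
static MDL, and not the dynamic predictors of \cite{PH05}. Finally, Example
\ref{exExp} shows that a noise density with a jump can have a worse exponent
than $3/4$. The exact rates for such densities remain open.

\end{document}
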